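# A SHARP DIMENSION LIMIT FOR VARIABLE SELECTION IN NETWORK-BASED LOGISTIC REGRESSION WITH GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the network-based logistic regression (NLR) model, links depend on the class labels and on the similarity of the nodal predictors. The model was developed for a fixed number $p$ of predictors, and we determine how large $p$ can be. We assume independent standard Gaussian predictors, of which $k$ determine the cosine similarity and enter the label model with coefficients $O(k^{-1/2})$. The $n$ nodes have degrees of order $d=n^{1-\gamma}$, where $0<\gamma<1$ and $2\le k=o(d)$. We derive an explicit threshold for $\log p$, including its constant. Below the threshold, a procedure that knows none of the parameters finds all the relevant predictors and no others. Above it, no procedure finds a nonvanishing fraction of them among $k$ candidates. For fixed $k$, the threshold is asymptotic to $(1-\gamma)(k-1)(2k)^{-1}n\log n$, although the number of edges is of order $n^{2-\gamma}$. For $k$ of order $\sqrt d$ or larger, it is attained by screening the predictors one at a time.

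*Key words and phrases:* Lower bound, network structure, phase transition, variable selection.

## 1. Introduction

Social network platforms record who follows whom, together with many attributes of every user. Both sources of data are useful for classification. Zhang et al. (2020) combined them in the network-based logistic regression (NLR) model. It consists of one logistic regression for the class labels and another for the links, in which the cosine similarity of two users' predictors is a covariate. Their theory keeps the predictor dimension $p$ fixed, and they left high-dimensional variable selection as an open problem.

When the similarity is formed from the relevant predictors, every edge carries information about which predictors these are. Because edges far outnumber labels, one might expect that $\log p$ could be nearly as large as the number of edges. However, all the edges are generated from the same $n$ rows of the design matrix. If there are enough irrelevant predictors, some of them imitate the relevant ones as accurately as the network can measure.

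Several studies consider many predictors together with a network. Huang et al. (2021) proposed a screening method for network autoregression, and Mukherjee et al. (2024) studied sparse logistic regression with dependent responses. Both treat the network as given. Crenshaw, Zhang and Onnela (2026) selected covariates in a latent space model, with an error term of order $(\log p)/n$. The closest work is that of Baldin and Berthet (2018), whose links follow a logistic model with a sparse bilinear form in the predictors. Their minimax estimation rate contains the term $k\log(ep/k)$ divided by the number of observed pairs. It requires bounded log-odds and an isometry condition on the design. That condition cannot hold with a fixed constant when $\log p\gg n$, because two columns are then nearly parallel. To our knowledge, the dimension at which selection breaks down has not been determined for such link models.

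This paper determines that dimension for the NLR model with independent Gaussian predictors, polynomially growing degrees, and far fewer relevant predictors than neighbors per node. The main result is a lower bound for all procedures, and a matching procedure shows that its constant is exact. Adding up the information in the individual edges gives the correct answer when the spectral radius of a certain $2\times2$ signal matrix is at most one. For large signals, the threshold grows only logarithmically in the signal.

The proofs build on several known ideas. The analogy between variable selection and channel coding is developed by Jin, Kim and Rao (2011) and Scarlett and Cevher (2017). Reeves, Xu and Zadik (2019) proved an all-or-nothing transition in linear regression. The function in our threshold is the mutual information formula for a spiked Wigner matrix with a Gaussian spike (Lelarge and Miolane (2019); Behne and Reeves (2022)). Our contribution is to show that, with a correction for the cosine normalization, it is the exact limit of variable selection in the NLR model. We do not assume the formula in the proofs.

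Section 2 gives the model, the procedure, and the theorems. Section 3 evaluates the threshold for three link patterns, and Section 4 discusses what remains open. The proofs are collected in the Appendix.

## 2. High-dimensional Network-based Logistic Regression

### 2.1. Model and notation

Let $X_1,\dots,X_n$ be independent $N(0,I_p)$ vectors, and let $x^{(j)}\in\mathbb R^n$ be the $j$th column of the design matrix $\mathbb X$. The set $S\subset\{1,\dots,p\}$ of relevant predictors has size $k$. Write
$$u_i=X_{iS}/\|X_{iS}\|,\qquad s_{ij}=u_i^\top u_j,\qquad \sigma(t)=e^t/(1+e^t).$$
Given $\mathbb X$, the binary labels $\mathbb Y=(Y_i)$ are independent. Given $(\mathbb X,\mathbb Y)$, the off-diagonal entries of the directed adjacency matrix $A=(a_{ij})$ are independent, and $a_{ii}=0$. Their laws are
$$P(Y_i=1\mid\mathbb X)=\sigma(X_i^\top\beta),\qquad \pi_{ij}=P(a_{ij}=1\mid\mathbb X,\mathbb Y)=\sigma(\phi s_{ij}+\omega_{Y_iY_j}).\tag{2.1}$$
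We observe $(\mathbb X,\mathbb Y,A)$. Thus, the NLR model holds for the predictors in $S$, and the others are noise. If the similarity were instead computed from all $p$ predictors, the link likelihood would not involve $S$, and the problem would be ordinary logistic regression.

The following conditions hold throughout.

**(C1)** $\omega_{ab}=c_{ab}-\gamma\log n$, where $c_{ab}\in\mathbb R$, $\gamma\in(0,1)$, and $\phi\ne0$ are fixed.

**(C2)** $2\le k=o(d)$, where $d=n^{1-\gamma}$.

**(C3)** $\beta_j=0$ for $j\notin S$, and $\max_j|\beta_j|\le B/\sqrt k$ for a fixed $B$.

Condition (C1) is the growing-degree case of Zhang et al. (2020). Condition (C3) keeps the variance of $X_i^\top\beta$ bounded.

Define the signal strength and the $2\times2$ signal matrix by
$$\lambda=\frac{\phi^2d}{k^2},\qquad \Gamma_{ab}=\frac\lambda2\,(e^{c_{ab}}+e^{c_{ba}}),\quad a,b\in\{0,1\}.$$
Let $\operatorname{sr}(\cdot)$ denote the spectral radius, and let $r=\operatorname{sr}(\Gamma)$. Products, reciprocals, and inequalities of vectors in $\mathbb R^2$ are componentwise, and $\mathbf 1=(1,1)^\top$. For $g>0$, put
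$$\delta(g)=1/g+\Gamma g,\qquad F(g)=-\tfrac14\log(g_0g_1)+\tfrac18g^\top\Gamma g.$$
Let $v$ be the smallest positive solution of $\delta(v)=\delta(\mathbf 1)$, which exists by Lemma 1. The threshold is
$$\mathcal C_n=n\Big(1-\frac1k\Big)\mathcal I,\qquad \mathcal I=F(v).\tag{2.2}$$

### 2.2. Selection using the NLR model

Let $\mathcal G=n^{-4}\mathbb Z\cap[-n,n]$. The selected set is $\hat S=\hat S_1\cup\hat S_2$, where the two parts are defined as follows.

**MARGINAL SCREENING.** Consider the symmetric matrices $M$ with entries
$$M_{ii}=t_{Y_i},\qquad M_{ij}=t_{Y_iY_j}-t\,(a_{ij}+a_{ji})\quad(i\ne j),$$
where the six numbers $t,t_0,t_1,t_{00},t_{01}=t_{10},t_{11}$ belong to $\mathcal G$. For positive definite $M$, define
$$T_M(x)=\tfrac12\log\det M-\tfrac12x^\top(M-I)x.$$
The set $\hat S_1$ contains $j$ if $T_M(x^{(j)})\ge\log p+31\log n$ for some such $M$.

This is a likelihood ratio test for a conditional autoregression (Besag (1974)) of one predictor on the network. It takes $p\,n^{O(1)}$ operations. The matrix used in our analysis is a version of the Bethe Hessian (Saade, Krzakala and Zdeborová (2014); Dall'Amico, Couillet and Tremblay (2021)).

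**JOINT TESTING.** For a nonempty set $T$ of predictors and a value $\vartheta\in\mathcal G^5$ of $(\phi,\omega)$, compute the link log-likelihood with the similarity formed from $T$. For nonempty $D\subset T$, replace the columns in $D$ by fresh standard Gaussian columns. Let $\operatorname{pv}_\vartheta(D,T)$ be the probability, given the data, that the log-likelihood does not decrease. This is a conditional randomization $p$-value (Candès et al. (2018)). Accept $T$ if, for some $\vartheta$,
$$\operatorname{pv}_\vartheta(D,T)\le(pe^n)^{-|D|}\quad\text{for all nonempty }D\subset T.$$
The set $\hat S_2$ is the union of the accepted sets. This exhaustive search serves only to show that the lower bound is sharp.

### 2.3. Asymptotic results

We begin with the lower bound. Fix $\beta_1^*,\dots,\beta_k^*\in[-B/\sqrt k,B/\sqrt k]$, and assign them to a uniformly random ordered $k$-tuple of distinct predictors. These predictors form $S$.

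**Theorem 1.** *Assume (C1)–(C3), and that $\log p\ge(1+\varepsilon)\mathcal C_n$ for a fixed $\varepsilon>0$. Then every possibly randomized selector $\tilde S$ with $|\tilde S|\le k$ satisfies*
$$E|\tilde S\cap S|/k\to0.$$
*This holds even if the selector knows $k$, $\phi$, $\omega$, and $\beta^*$.*

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the constant cannot be improved.

**Theorem 2.** *Assume (C1)–(C3), and that $\log p\le(1-\varepsilon)\mathcal C_n$ for a fixed $\varepsilon>0$. Then $P(\hat S=S)\to1$, uniformly in $S$ and $\beta$. If, in addition, $\lambda=O(1)$, then $P(\hat S_1=S)\to1$.*

The threshold takes three forms.

**CASE I.** ($\lambda\to\infty$) Here $\mathcal C_n\sim\frac n2(1-1/k)\log(d/k^2)$. For fixed $k$,
$$\mathcal C_n\sim\frac{(1-\gamma)(k-1)}{2k}\,n\log n.$$
Intuitively, the network locates each $u_i$ to within $d^{-1/2}$ on a sphere of dimension $k-1$, and this information must identify $k$ columns.

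**CASE II.** ($r\le1$) Here $v=\mathbf 1$ and
$$\mathcal C_n\sim\frac n8\mathbf 1^\top\Gamma\mathbf 1=\frac{\phi^2n^{2-\gamma}}{8k^2}\sum_{a,b}e^{c_{ab}}.$$
To first order, this is the sum over all pairs of the Kullback–Leibler divergence caused by deleting one relevant predictor.

**CASE III.** ($r>1$ and bounded) Here $k$ is of order $\sqrt d$, and the threshold is of order $n$. Its constant is determined by a nontrivial solution $v<\mathbf 1$.

Without the network, the labels supply at most $n$ bits. Fano's inequality then restricts consistent selection to $\log p=O(n/k)$. The network raises this limit by a factor of order at least $k\log(1+d/k^2)$, which diverges throughout (C2).

Below the threshold, the estimators and prediction rules of Zhang et al. (2020), applied to $\hat S$, coincide with their oracle versions with probability tending to one. The threshold is also sharp for classifying a new user whose links have not been observed.

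**Corollary 1.** *Suppose that $\|\beta\|$ is bounded away from zero. A new label $Y_{n+1}$ is to be predicted from $(\mathbb X,\mathbb Y,A)$ and $X_{n+1}$. Under the conditions of Theorem 1, every classifier has error $1/2+o(1)$, averaged over the random assignment of the coefficients. Under those of Theorem 2, some classifier has error within $o(1)$ of the Bayes rule that knows $\beta$.*

## 3. Illustrative Examples

We evaluate (2.2) for the link patterns in the simulations of Zhang et al. (2020).

**MODELS 1 AND 2. (HOMOPHILY AND HETEROPHILY)** Both patterns have $c_{00}=c_{11}$. Hence $\Gamma\mathbf 1=r\mathbf 1$, $v=\min(1,1/r)\mathbf 1$, and
$$\mathcal I=\begin{cases}r/4,&r\le1,\\ \frac12\log r+\frac1{4r},&r>1.\end{cases}$$
The two patterns have the same threshold at equal $r$. At $r=100$, summing the information over edges suggests $\log p\approx25n$, whereas the threshold is about $2.305n$.

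**MODEL 3. (CORE-PERIPHERY)** Here $\Gamma=(r/5)(1,2)^\top(1,2)$. For $r\le1$, we have $\mathcal I=9r/40$. For $r>1$, let $t>0$ solve $5(1+t)(1+2t)=r(5+6t)$. Then
$$\mathcal I=\frac14\log\{(1+t)(1+2t)\}+\frac r{40}\Big(\frac1{1+t}+\frac2{1+2t}\Big)^2.$$

## 4. Conclusion

Under (C1)–(C3), the NLR method with independent Gaussian predictors extends from fixed $p$ to $\log p\le(1-\varepsilon)\mathcal C_n$. At $\log p\ge(1+\varepsilon)\mathcal C_n$, every selection procedure fails.

The theorems do not cover bounded degrees, correlated predictors, or other similarity measures. We also do not know whether the threshold in Case I can be attained in time polynomial in $n$ and $p$ when $k$ grows. Finally, a node with observed links may remain classifiable after selection has become impossible. Its optimal error in that region is a natural next question.

## Appendix

Positive constants $c$ and $C$ may change from line to line, and $L$ denotes a quantity bounded by a power of $\log n$. We write "whp" for "with probability tending to one." Matrix norms are operator norms unless marked otherwise.

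Put $\rho=n^{-\gamma}$ and $\delta^*=\delta(\mathbf 1)=\mathbf 1+\Gamma\mathbf 1$. Let $\Pi_a$ be the diagonal projection onto class $a$, and let $[g]=g_0\Pi_0+g_1\Pi_1$. For a $2\times2$ array $h$, write $h_{(ij)}=h_{Y_iY_j}$. For $x,z\in\mathbb R^n$, let $\langle x,z\rangle\in\mathbb R^2$ have entries $(2/n)x^\top\Pi_az$. Let $U$ be the $n\times k$ matrix with rows $u_i^\top$.

The symmetry of $X_i$ and the identity $\sigma(t)+\sigma(-t)=1$ give $P(Y_i=a)=1/2$ and $E\{u_iu_i^\top1(Y_i=a)\}=I/(2k)$. Thus each class has size $n/2+o_P(n)$. Since $k\log n=o(n)$, the matrix Bernstein inequality (Tropp (2012)) gives
$$\|(2k/n)U^\top\Pi_aU-I\|=o_P(1).\tag{A.1}$$

By passing to subsequences, we may assume that $k$ is constant or tends to infinity, and that $\lambda$ has a limit in $[0,\infty]$. When this limit is positive and finite, we replace $\Gamma$, $v$, and $\mathcal I$ by their limits, as Lemma 1 permits.

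### Appendix A: Technical lemmas

Call $g>0$ *stable* if $\operatorname{sr}\{\operatorname{diag}(g)^2\Gamma\}<1$. In that case $J(g)=\operatorname{diag}(g)^{-2}-\Gamma$ is positive definite. The Jacobian of $\delta$ is $-J(g)$.

**Lemma 1.**

*(a) The vector $v$ exists, and $\operatorname{sr}\{\operatorname{diag}(v)\Gamma\}\le1$. If $r\le1$, then $v=\mathbf 1$. If $r>1$, then $v<\mathbf 1$ and $v$ is stable.*

*(b) A stable $g$ is the smallest positive solution of $\delta(\cdot)=\delta(g)$. For $\eta>0$, the smallest solution $v^\eta$ of $\delta(\cdot)=\delta^*+\eta\mathbf 1$ is stable, and $v^\eta\to v$ as $\eta\downarrow0$.*

*(c) Both $v$ and $\mathcal I$ are continuous in $\lambda$, and $\mathcal I=\frac12\log\lambda+O(1)$ as $\lambda\to\infty$.*

*Proof.* Suppose $\delta(g)\le y$. Iterating $\tilde g\mapsto1/(y-\Gamma\tilde g)$ from zero gives an increasing sequence bounded by $g$. Its limit is therefore the smallest positive solution of $\delta(\cdot)=y$.

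If $\tilde g\le g$ solve the same equation, then $g-\tilde g=\operatorname{diag}(g\tilde g)\Gamma(g-\tilde g)$. By the Perron–Frobenius theorem,
$$\text{either }\tilde g=g,\quad\text{or }\tilde g<g\text{ and }\operatorname{sr}\{\operatorname{diag}(g\tilde g)\Gamma\}=1.\tag{A.2}$$
Take $g=\mathbf 1$ and $\tilde g=v$. The second alternative implies that $r>1$ and that $v$ is stable. Conversely, if $r>1$ and $w$ is the Perron vector, then $\delta(\mathbf 1-tw)=\delta^*+t(1-r)w+O(t^2)\le\delta^*$ for small $t>0$. Hence $v<\mathbf 1$. This proves (a).

The first claim of (b) follows from (A.2). Next, $v^\eta\le v$ gives $1/v^\eta\ge1/v+\eta\mathbf 1$, so $v^\eta<v\le\mathbf 1$ is stable by (a). Its monotone limit solves $\delta(\cdot)=\delta^*$ and is at most $v$, so it equals $v$.

For (c), note that $1/\delta_a^*\le v_a\le1/\Gamma_{aa}$, which gives the expansion. As $\lambda\to\lambda_0$, any limit point $v'\le\mathbf 1$ solves the equation at $\lambda_0$ and satisfies $\operatorname{sr}\{\operatorname{diag}(v')\Gamma\}\le1$. If $v'\ne v$, then (A.2) gives $v<\mathbf 1$ and $\operatorname{sr}\{\operatorname{diag}(vv')\Gamma\}=1$, a contradiction. ∎

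It follows that $\mathcal C_n\asymp n\log(1+\lambda)$. By (C2), $\mathcal C_n\gg n/k\gg n^\gamma$.

The next lemma is a known result. It combines the sharp matrix concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2) with the variational formula of Lehner (1999).

**Lemma 2.** *Let $N$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal. Suppose $\operatorname{var}(N_{ij})\le C/n$ and $|N_{ij}|\le Cn^{-c}$. For any deterministic symmetric $H$ and $G\succ0$, which may depend on $n$,*
$$\lambda_{\max}(H+N)\le\lambda_{\max}\{H+G^{-1}+E(NGN)\}+o_P(1).$$

**Lemma 3.** *Let $\Gamma$ be fixed, and condition on labels with class sizes $n/2+o(n)$. Let $N$ be as in Lemma 2, with $\operatorname{var}(N_{ij})=\{2\Gamma_{(ij)}+o(1)\}/n$ uniformly. For stable $g$, put $G=([\delta(g)]-N)^{-1}$. Then $cI\preceq G\preceq CI$ whp, and, in probability,*
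$$\frac2n\operatorname{tr}(\Pi_aG)\to g_a,\qquad \frac2n\operatorname{tr}(\Pi_aG\Pi_bG)\to\{J(g)^{-1}\}_{ab},\qquad \frac1{2n}\log\det G^{-1}\to F(g).$$

*Proof.* Write $\delta=\delta(g)$. By the inverse function theorem, $\delta(g')=\delta-c\mathbf 1$ for some $g'>0$ and $c>0$. Apply Lemma 2 to $\pm N$ with the matrices $-[\delta]$ and $[g']$. Since $E(N[g']N)=[\Gamma g']+o(1)$, we get $[\delta]\pm N\succeq cI/2$ whp. This gives the bounds on $G$. It also shows that $\tilde N=[\delta]^{-1/2}N[\delta]^{-1/2}$ has norm bounded away from one.

We may therefore take limits term by term in the Neumann series, using Wigner's moment method. In $(2/n)E\operatorname{tr}(\Pi_a\tilde N^m)$, only closed walks that use each of their edges at least twice contribute. Such a walk with $e$ distinct edges has at most $e+1$ vertices. Its weight is $O(n^{-e})$, and it is $o(n^{-e})$ if an edge is used more than twice. Hence only doubly traversed trees survive. The same count for two walks sharing an edge shows that the variance is $O(1/n)$.

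The sum $t_a$ of these limits over $m$ is thus a sum over plane trees with vertices of two types, root type $a$, and edge weights $\Gamma_{bb'}/(\delta_b\delta_{b'})$. Splitting off the first subtree of the root gives
$$t_a=1+t_a\sum_b\Gamma_{ab}t_b/(\delta_a\delta_b).$$
Induction on the tree size shows that $t$ is the smallest positive solution. Hence $t/\delta$ is the smallest solution of $\delta(\cdot)=\delta$, which is $g$. This proves the first limit.

That limit holds throughout a neighborhood of $\delta$. The function $\operatorname{tr}(\Pi_aG)$ is convex in $\delta_b$, with derivative $-\operatorname{tr}(\Pi_aG\Pi_bG)$. Derivatives of convex functions converge when the limit is differentiable, which proves the second limit.

Finally, $dF=\frac14g^\top d\delta$. Along $\delta+y\mathbf 1$, $y\ge0$, the smallest solution remains stable. By the first limit, the derivative of the normalized log-determinant converges boundedly to that of $F$. Both functions equal $\frac12\log y+O(1/y)$ as $y\to\infty$. Integration proves the third limit. ∎

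When $\lambda=O(1)$, we have $k\ge c\sqrt d$. Gaussian tail bounds then give, whp,
$$\max_{i,\,j\in S}|X_{ij}|\le\log n,\qquad \max_i\big|\|X_{iS}\|^2/k-1\big|+\max_{i\ne j}|s_{ij}|\le L/\sqrt k.\tag{A.3}$$
The same bounds hold after one column is deleted. Put $\tau=\phi/k$, $\xi_{ij}=a_{ij}-\pi_{ij}$, $\xi_{ii}=0$, and $N=\tau(\xi+\xi^\top)$. On the event (A.3), given $(\mathbb X,\mathbb Y)$, we have $\operatorname{var}(N_{ij})=\{2+o(1)\}\Gamma_{(ij)}/n$. Define
$$f_{ab}(s)=\sigma(\phi s+\omega_{ab})+\sigma(\phi s+\omega_{ba}),\qquad h_{ab}=f_{ab}(0)+f''_{ab}(0)/(2k).$$
Let $W_{ij}=\tau(a_{ij}+a_{ji}-h_{(ij)})$ for $i\ne j$, and $W_{ii}=0$.

**Lemma 4.** *Suppose $\lambda=O(1)$. Then $\|N\|=O_P(\sqrt\lambda)$. Whp, there are $n\times k$ matrices $Z_a=\Pi_aZ_a$ with orthonormal columns, determined by $(\mathbb X,\mathbb Y)$, such that $\Sigma=\sum_{a,b}\Gamma_{ab}Z_aZ_b^\top$ satisfies*
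$$\|W-N-\Sigma\|=o_P(\lambda),\qquad \max_{j\in S}\big\|\sqrt{2/n}\,\Pi_ax^{(j)}-Z_ae_j\big\|=o_P(1).$$
*Here the columns of $Z_a$ are indexed by $S$.*

*Proof.* The entries of $N/\sqrt\lambda$ are $O(d^{-1/2})$, so Lemma 2 with $H=0$ and $G=I$ bounds $\|N\|$. Put $\tilde Z_a=\sqrt{2k/n}\,\Pi_aU$ and $Z_a=\tilde Z_a(\tilde Z_a^\top\tilde Z_a)^{-1/2}$. The last claim follows from (A.1) and (A.3).

The off-diagonal entries of $W-N$ are $\tau\{f_{(ij)}(s_{ij})-h_{(ij)}\}$, and
$$f_{ab}(s)-h_{ab}=f'_{ab}(0)s+\tfrac12f''_{ab}(0)(s^2-1/k)+O(\rho|s|^3).$$
Since $\tau f'_{ab}(0)\sim2k\Gamma_{ab}/n$, the linear term, with its diagonal included, gives $\Sigma+o_P(\lambda)$. The other terms carry a factor $O(|\tau|\rho)=O(\lambda k/n)$. It remains to bound their matrices by $o_P(n/k)$.

The diagonal correction has norm $O(1)$. The cubic remainder has Frobenius norm $O_P(nk^{-3/2})$. For the quadratic term, let $K_{ij}=s_{ij}^2-1/k$ off the diagonal, and $K_{ii}=0$. The fourth moments of the uniform law on the sphere give, for distinct $i,j,l$,
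$$E(K_{ij}K_{jl}\mid u_i,u_l)=\frac{2K_{il}}{k(k+2)}.$$
Also, $EK_{ij}^4\le Ck^{-4}$. Thus $E\operatorname{tr}K^4\le C(n^4k^{-6}+n^3k^{-4})$, and $\|K\|=o_P(n/k)$. The same bound holds for each block $\Pi_aK\Pi_b$. ∎

**Lemma 5.** *Suppose $\lambda\to\infty$. Let $\ell$ be the true link log-likelihood, and let $\ell'$ be its value after $m\ge1$ specified columns of $S$ are replaced by independent standard Gaussian columns. The event $\mathcal E=\{U^\top U\succeq nI/(2k)\}$ holds whp, and*
$$P(\ell'\ge\ell-1,\ \mathcal E)\le(C\lambda^{-\alpha/2})^{nm},$$
*where $\alpha=1-1/(2k)$ if $m<k$, and $\alpha=1-1/k$ if $m=k$.*

*Proof.* The first claim follows from (A.1). Let $U'$ contain the new unit rows. The squared Hellinger distance between the two laws of $a_{ij}$ is at least $c\rho(s_{ij}-s'_{ij})^2$. Markov's inequality for $e^{(\ell'-\ell)/2}$ therefore bounds the conditional probability of $\ell'\ge\ell-1$ by
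$$e^{1/2}\exp(-c\rho\|UU^\top-U'U'^\top\|_F^2).$$
Lemma 5.4 of Tu et al. (2016) states that
$$\|UU^\top-U'U'^\top\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(U^\top U)\min_O\|U'-UO\|_F^2,$$
where $O$ is orthogonal. The orthogonal group has a $1/n$-net of size at most $(3n)^{k^2}=e^{o(n)}$, because $k^2=o(d)$. Moving $O$ to the net changes $UO$ by at most $n^{-1/2}$ in Frobenius norm. Since the rows are independent,
$$P(\ell'\ge\ell-1,\ \mathcal E)\le e^{o(n)}\max_O\big\{E\exp(-c\lambda k\|u_1'-O^\top u_1\|^2)\big\}^n.\tag{A.4}$$

For $a>0$ and any point $w$, the integral over a unit sphere of dimension $j\ge1$ satisfies
$$\int e^{-a\|u-w\|^2}du\le2(j+1)^{3/2}(\pi/a)^{j/2}.\tag{A.5}$$
To see this, split the sphere according to its largest coordinate in absolute value and the sign of that coordinate. Each of the $2(j+1)$ pieces is a graph with Jacobian at most $\sqrt{j+1}$.

If $m=k$, then $u_1'$ is uniform and independent of $u_1$, with density at most $k^{(k-1)/2}$. By (A.5), the expectation in (A.4) is at most $C^k\lambda^{-(k-1)/2}$, as required.

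If $m<k$, condition on $X_{1S}$. Let $R$ be the norm of its $f=k-m$ retained coordinates, and let $z\in\mathbb R^m$ contain the new ones. Then $u_1'$ lies on a sphere of dimension $m$. Radial projection shows that its density is
$$(2\pi)^{-m/2}e^{-\|z\|^2/2}(R^2+\|z\|^2)^{(m+1)/2}/R\le(R^2+k)^{(m+1)/2}/R.$$
By (A.5), the conditional expectation is at most $C^m\lambda^{-m/2}(1+R^2/k)^{(m+1)/2}\sqrt k/R$. It is also at most one, so we may raise this bound to the power $\alpha$.

With $t=(m+1)/(4k)\le1/4$, we have $(1+R^2/k)^{(m+1)/2}\le C^me^{tR^2}$. Because $R^2\sim\chi_f^2$,
$$E\{e^{tR^2}(\sqrt k/R)^\alpha\}=(1-2t)^{-(f-\alpha)/2}E(\sqrt k/R)^\alpha\le C^mE(\sqrt k/R)^\alpha.$$
For $f\ge3$, the last expectation is at most $\{k/(f-2)\}^{1/2}\le(m+3)^{1/2}$. For $f\le2$, it is at most $C\sqrt k/(1-\alpha)\le C(m+2)^{3/2}$. Thus the expectation in (A.4) is at most $C^m\lambda^{-\alpha m/2}$. ∎

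### Appendix B: Proof of Theorem 1

Steps 1–4 treat $k\to\infty$, and Step 5 treats fixed $k$. We repeatedly use the inequality $E_P(\log dP/dQ)_+\le\operatorname{KL}(P\|Q)+1$.

**STEP 1. (Reduction to one column.)** Reveal the positions of all coefficients except $\beta_l^*$, where $l=l_n$ is arbitrary. Denote the revealed columns by $\mathbb X_-$, the remaining relevant column by $x$, and its position by $j_l$. For any conditional law $Q$, set
$$\mathcal L=\log\frac{P(\mathbb Y,A\mid\mathbb X_-,x)}{Q(\mathbb Y,A\mid\mathbb X_-)}.$$
Under $Q$, the law of the data does not depend on $j_l$. Changing measure on $\{\mathcal L\le t\}$ and averaging over $j_l$ gives
$$P(j_l\in\tilde S)\le P(\mathcal L>t)+ke^t/(p-k+1).$$
Take $t=(1+\varepsilon/2)\mathcal C_n$. Since $\mathcal C_n\sim n\mathcal I$ and $l_n$ is arbitrary, it suffices to find $Q$ with $\mathcal L\le\{1+o_P(1)\}n\mathcal I$.

Under $Q$, generate the labels with $\beta_l^*$ replaced by zero. The resulting divergence is at most $nB^2/(8k)=o(\mathcal C_n)$, so the labels contribute negligibly. For the links, write $\ell(z)=\log P(A\mid\mathbb X_-,z,\mathbb Y)$, and let $\mu=N(0,I_n)$. We use either $e^{\ell(0)}$ or
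$$\bar Q=\int e^{\ell(z)}d\mu(z).$$
Let $R_i$ be the norm of row $i$ of $\mathbb X_-$. Let $s_{ij}(z)$ be the similarity computed from $(\mathbb X_-,z)$, and put $\Delta_{ij}=s_{ij}(z)-s_{ij}(x)$.

**STEP 2. ($\lambda\to\infty$.)** The cube $\mathcal B=\{z:\|z-x\|_\infty\le\lambda^{-1/2}\}$ satisfies $-\log\mu(\mathcal B)\le\frac n2\log\lambda+O_P(n)$. We have
$$|\partial s_{ij}(z)/\partial z_i|\le|z_j|/(R_iR_j)+|z_i|/R_i^2,$$
and $ER_i^{-4}\le Ck^{-2}$. Therefore $E\sup_{\mathcal B}\Delta_{ij}^2\le C/(\lambda k^2)$.

Let $Q_{\mathcal B}$ be the mixture of $e^{\ell(z)}$ under $\mu$ conditioned on $\mathcal B$. By convexity, the expected divergence of the true link law from $Q_{\mathcal B}$ is at most $C\rho n^2/(\lambda k^2)=O(n)$. Since $\bar Q\ge\mu(\mathcal B)Q_{\mathcal B}$,
$$\ell(x)-\log\bar Q\le\tfrac n2\log\lambda+O_P(n)=\{1+o_P(1)\}n\mathcal I.$$

**STEP 3. ($\lambda$ bounded.)** Consider vectors with $\|z\|_\infty\le\log n$ and $\|z\|^2\le Cn$. By (A.3), whp and uniformly in such $z$,
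$$s_{ij}(z)=\chi_i\chi_js_{ij}(0)+y_iy_j/k,\tag{B.1}$$
where
$$\chi_i=\frac{R_i}{(R_i^2+z_i^2)^{1/2}}=1+O(L/k),\qquad y_i=\frac{\sqrt k\,z_i}{(R_i^2+z_i^2)^{1/2}}=z_i\{1+O(L/\sqrt k)\}.$$
In particular, $k\Delta_{ij}=z_iz_j-x_ix_j+O(L/\sqrt k)$. The logistic form gives the exact identity
$$\ell(z)-\ell(x)=\phi\sum_{i\ne j}\xi_{ij}\Delta_{ij}-\mathcal K(z),\tag{B.2}$$
where $\mathcal K(z)$ is the divergence between the two link laws. Its $(i,j)$ term is $\{\frac12+o(1)\}\rho e^{c_{(ij)}}\phi^2\Delta_{ij}^2$. Summing, and using $\langle x,x\rangle\to\mathbf 1$, we obtain
$$\mathcal K(z)=\frac n8\Big\{\langle z,z\rangle^\top\Gamma\langle z,z\rangle-2\langle x,z\rangle^\top\Gamma\langle x,z\rangle+\mathbf 1^\top\Gamma\mathbf 1\Big\}+o_P(n\lambda).\tag{B.3}$$

At $z=0$, the sum in (B.2) has conditional mean zero and variance $O(n\lambda)$. Since $n\lambda\to\infty$,
$$\ell(x)-\ell(0)=\tfrac n8\mathbf 1^\top\Gamma\mathbf 1+o_P(n\lambda).$$
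This is the required bound when the limit of $r$ is at most one, including the case $\lambda\to0$.

**STEP 4. (The limit of $r$ lies in $(1,\infty)$.)** Now $k\asymp\sqrt d$. We first show that, uniformly in the vectors of Step 3,
$$\phi\sum_{i\ne j}\xi_{ij}\Delta_{ij}=\tfrac12z^\top Nz+o_P(n).\tag{B.4}$$
By the matrix Bernstein inequality, the matrix $(\xi_{ij}s_{ij}(0))$ has norm at most $L\sqrt{d/k}$ whp. The change in the first term of (B.1) therefore contributes at most $L\sqrt{d/k}\cdot nL/k=o(n)$. Replacing $y$ by $z$ in the second term costs at most $\|N\|nL/\sqrt k=o_P(n)$, and likewise at $x$. Finally, $x^\top Nx=o_P(n)$, because its conditional variance is $O(n)$. This proves (B.4).

Next, we separate the noise from $x$. Write $a_{ij}=1(V_{ij}\le\pi_{ij})$, with independent uniform variables $V_{ij}$. Define $N^0$ in the same way as $N$, using the centered versions of $1\{V_{ij}\le\sigma(\omega_{(ij)})\}$. The two indicators differ with conditional probability at most $\rho L/\sqrt k$. The matrix Bernstein inequality gives, whp,
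$$\|N-N^0\|\le L|\tau|\{(d/\sqrt k)^{1/2}+1\}=o(1).$$
The vector $v$ is stable, so Lemma 3 applies to $G=([\delta^*]-N^0)^{-1}$. We work on the event $cI\preceq G\preceq CI$.

Given $\mathcal F=(\mathbb X_-,\mathbb Y,V)$, the matrix $G$ is fixed and the $x_i$ are independent. Since $\log\sigma$ is 1-Lipschitz, the density of $x_i$ relative to $N(0,1)$ is $\exp\{O((1+|x_i|)/\sqrt k)\}$. These variables are thus uniformly sub-Gaussian, with means $o(1)$ and variances $1+o(1)$. Put $\tilde x=x-E(x\mid\mathcal F)$. For any $\mathcal F$-measurable matrix $H$ of bounded norm, Chebyshev's inequality gives $\tilde x^\top H\tilde x=\operatorname{tr}H+o_P(n)$.

Let $q=\mathbf 1-v$ and $w=\Gamma q$. The equation for $v$ says that $w=q/v$, and consequently $J(v)q=w^2$. With an independent $\zeta\sim N(0,I_n)$, define
$$z=G[w]\tilde x+G^{1/2}\zeta.$$
Its coordinates are uniformly sub-Gaussian given $\mathcal F$, so $\|z\|_\infty\le\log n$ whp. Lemma 3 gives, in probability,
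$$\langle x,z\rangle\to vw=q,\qquad \langle z,z\rangle\to J(v)^{-1}w^2+v=\mathbf 1,\qquad \frac1nz^\top G^{-1}z\to1+\frac12q^\top\Gamma q.$$
Since $N^0=[\delta^*]-G^{-1}$, it follows that
$$\tfrac12z^\top Nz=\tfrac n4(\mathbf 1^\top\Gamma\mathbf 1-q^\top\Gamma q)+o_P(n).$$
By (B.3), $\mathcal K(z)$ has the same expansion. Thus (B.2) and (B.4) give $\ell(z)-\ell(x)=o_P(n)$.

Let $\nu=N(G[w]\tilde x,G)$ be the law of $z$ given $(\mathcal F,x)$. By Lemma 3,
$$\log\frac{d\nu}{d\mu}(z)=\tfrac12\log\det G^{-1}-\tfrac12\|\zeta\|^2+\tfrac12\|z\|^2=n\mathcal I+o_P(n).$$
Now
$$\bar Qe^{-\ell(x)}=\int e^{\ell(z)-\ell(x)}\frac{d\mu}{d\nu}(z)\,d\nu(z).$$
For every $\eta>0$, whp the integrand is at least $e^{-n(\mathcal I+\eta)}$ on a set of $\nu$-measure at least $1/2$. Hence $\ell(x)-\log\bar Q\le n\mathcal I+o_P(n)$. This proves the theorem when $k\to\infty$.

**STEP 5. (Fixed $k$.)** We first rule out exact selection. Let $Q$ generate uniform labels, and generate the links using fresh uniform unit vectors $u_i'$. The set $\{\max_i\|u_i'-u_i\|\le\lambda^{-1/2}\}$ has probability at least $(c\lambda^{-(k-1)/2})^n$. On this set, the link divergence is $O(\rho n^2/\lambda)=O(n)$. As in Step 2, the log-likelihood ratio satisfies
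$$\mathcal L\le\tfrac n2(k-1)\log\lambda+O_P(n)=\{1+o_P(1)\}k\mathcal C_n.$$
With $t=(1+\varepsilon/2)k\mathcal C_n$, a change of measure gives
$$P(\tilde S=S)\le P(\mathcal L>t)+e^t\big/\tbinom pk\to0.\tag{B.5}$$

Suppose now that some selector meets $S$ with probability at least $c>0$ along a subsequence. A problem with fewer predictors can be reduced to this one by appending noise columns and shuffling. We may therefore assume $p=\lceil\exp\{(1+\varepsilon')\mathcal C_n\}\rceil$, where $\varepsilon'=\min\{\varepsilon,1/(2k)\}$.

By Lemma 5, the probability that some $k$-set $T\ne S$ meeting $S$ has link likelihood at least that of $S$ is at most
$$o(1)+\sum_{m=1}^{k-1}\big\{kp\,C^n\lambda^{-n(1-1/(2k))/2}\big\}^m.$$
This tends to zero, because $(1+\varepsilon')(1-1/k)<1-1/(2k)$. Choose a random element of $\tilde S$, and maximize the link likelihood over the $k$-sets containing it. This recovers $S$ with probability at least $c/k-o(1)$, contradicting (B.5) with $\varepsilon'$ in place of $\varepsilon$. ∎

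### Appendix C: Proof of Theorem 2

We work along an arbitrary sequence of $(S,\beta)$, which gives the uniformity. Step 1 excludes irrelevant predictors, and the remaining steps show that all relevant ones are selected.

**STEP 1. (No false selection.)** For $j\notin S$, the column $x^{(j)}$ is independent of $(\mathbb Y,A)$. Hence $E\{e^{T_M(x^{(j)})}\mid\mathbb Y,A\}=1$ whenever $M\succ0$. Markov's inequality gives
$$P(\hat S_1\not\subset S)\le|\mathcal G|^6n^{-31}=O(1/n).$$
If $T\not\subset S$, take $D=T\setminus S$. Its columns are independent of the other columns, the labels, and the links. Therefore $P\{\operatorname{pv}_\vartheta(D,T)\le t\}\le t$ for every $\vartheta$ and $t\ge0$. Summing over $\vartheta$, $T\cap S$, and $D$ gives
$$P(\hat S_2\not\subset S)\le|\mathcal G|^52^k\sum_{m\ge1}e^{-nm}\to0.$$

**STEP 2. ($\lambda\to\infty$.)** Let $\vartheta$ be the grid point nearest to $(\phi,\omega)$. Rounding changes every link log-likelihood by $O(n^{-2})$. Thus $E\{\operatorname{pv}_\vartheta(D,S)1_{\mathcal E}\}$ is at most the bound of Lemma 5 with $m=|D|$. By Markov's inequality,
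$$P(S\text{ is not accepted})\le o(1)+\sum_{m=1}^k\big\{kp\,C^n\lambda^{-n(1-1/k)/2}\big\}^m.$$
The logarithm of the expression in braces is at most $-\varepsilon\mathcal C_n+O(n)$, which tends to $-\infty$. Hence $\hat S=S$ whp.

**STEP 3. ($\lambda$ bounded: the quadratic form.)** Consider
$$M=[\delta^*]+\eta I-W,$$
where $\eta=0$ if $\lambda\to0$, and $\eta>0$ is a small constant otherwise. Rounding its six parameters to $\mathcal G$ changes $M$ by $O(n^{-3})$ in norm. We show below that $M\succeq cI$ whp, so rounding has a negligible effect on $T_M$.

Let $x=x^{(j)}$ with $j\in S$. By Lemma 4, both $x^\top[\Gamma\mathbf 1]x$ and $x^\top(W-N)x$ equal $\frac n2\mathbf 1^\top\Gamma\mathbf 1+o_P(n\lambda)$, uniformly in $j$. Given $(\mathbb X,\mathbb Y)$, the form $x^\top Nx$ is a sum of independent centered terms. Whp these terms are bounded by $L/k$, and their total variance is $O(n\lambda)$. Since $n\lambda\gg n^\gamma$, Bernstein's inequality and a union bound give $\max_{j\in S}|x^\top Nx|=o_P(n\lambda)$. Therefore
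$$\min_{j\in S}T_M(x^{(j)})=\tfrac12\log\det M-\tfrac12\eta n+o_P(n\lambda).\tag{C.1}$$

**STEP 4. ($\lambda\to0$.)** Here $\|M-I\|=o_P(1)$, so
$$\log\det M=\operatorname{tr}(M-I)-\{\tfrac12+o_P(1)\}\|M-I\|_F^2.$$
The trace is $\frac n2\mathbf 1^\top\Gamma\mathbf 1\{1+o_P(1)\}$. By (A.3) and Chebyshev's inequality,
$$\|M-I\|_F^2=O(n\lambda^2)+\tau^2\sum_{i\ne j}(a_{ij}+a_{ji}-h_{(ij)})^2=\tfrac n2\mathbf 1^\top\Gamma\mathbf 1\{1+o_P(1)\}.$$
Thus (C.1) equals $\{1+o_P(1)\}n\mathcal I$.

**STEP 5. ($\lambda$ has a positive finite limit.)** We first check that $M$ is positive definite. By Lemma 1, $\operatorname{diag}(1/v)-\Gamma\succeq0$. The matrix $[1/v]-\Sigma$ acts as $\{\operatorname{diag}(1/v)-\Gamma\}\otimes I_k$ on the range of $(Z_0,Z_1)$, and as $[1/v]$ on the orthogonal complement. Hence
$$G=([1/v]-\Sigma+\eta I/2)^{-1}$$
is positive definite. It differs from $([1/v]+\eta I/2)^{-1}\preceq[v]$ by a bounded matrix of rank at most $2k=o(n)$.

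Conditionally on $(\mathbb X,\mathbb Y)$, the $i$th diagonal entry of $E(NGN)$ is therefore
$$\sum_j\operatorname{var}(N_{ij})G_{jj}\le(\Gamma v)_{Y_i}+o(1).$$
The off-diagonal entries are $\operatorname{var}(N_{ij})G_{ij}$, and they form a matrix of Frobenius norm $O(n^{-1/2})$. Apply Lemma 2 with $H=\Sigma-[\delta^*]$. Since $1/v+\Gamma v=\delta^*$,
$$\lambda_{\max}(N+\Sigma-[\delta^*])\le\eta/2+o_P(1).$$
By Lemma 4, $M\succeq\eta I/3$ whp.

Whp, the spectra of $M$ and $[\delta^*]+\eta I-N$ lie in a fixed compact subset of $(0,\infty)$. These matrices differ by a matrix of rank $o(n)$ plus a matrix of norm $o_P(1)$. By interlacing, their log-determinants differ by $o_P(n)$. Lemma 3 now shows that (C.1) equals
$$n\{F(v^\eta)-\eta/2\}+o_P(n).$$
By Lemma 1, the expression in braces tends to $\mathcal I$ as $\eta\downarrow0$.

In both Steps 4 and 5, we conclude that $\min_{j\in S}T_M(x^{(j)})\ge(1-\varepsilon/2)\mathcal C_n$ whp for a matrix $M$ on the grid. This exceeds $\log p+31\log n$ for large $n$. Together with Step 1, it gives $\hat S_1=\hat S=S$ whp. ∎

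### Appendix D: Proof of Corollary 1

Put $\psi_\beta(x)=\tanh(x^\top\beta/2)$, which is the conditional mean of $2Y_{n+1}-1$. Let $(S',\beta')$ be an independent draw from the posterior distribution given the training data. Then $S'$ is a randomized selector, so Theorem 1 gives $E|S\cap S'|/k\to0$.

For an independent $X\sim N(0,I_p)$, the Gaussian covariance identity gives
$$|E_X\psi_\beta(X)\psi_{\beta'}(X)|\le|\beta^\top\beta'|/4\le B^2|S\cap S'|/(4k).$$
Hence the posterior mean of $\psi_\beta(X_{n+1})$ tends to zero in $L^2$. The error of any classifier differs from $1/2$ by at most half the $L^1$ norm of this posterior mean. This proves the first claim.

For the second claim, use the sign of $X_{n+1,\hat S}^\top\hat b$, where $\hat b=n^{-1}\sum_i(2Y_i-1)X_{i\hat S}$. By Theorem 2, we may replace $\hat S$ by $S$. Stein's identity shows that the mean of $\hat b$ is then $\beta_S$ times a positive factor bounded away from zero. Its total variance is at most $k/n\to0$. The direction of $\hat b$ is therefore consistent, and the rule disagrees with the Bayes rule with probability $o(1)$. ∎
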